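\documentclass[journal,twocolumn,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{Electricity Pooling Markets with Elastic Demand: A Short Proof of the Rasouli--Teneketzis Implementation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rasouli and Teneketzis introduced a price--quantity mechanism for an electricity pool with at least four strategic producers, privately known smooth and strictly convex costs, and a non-strategic elastic demand with smooth and strictly concave utility. Their main theorem says that the welfare-maximizing production profile is attained at a Nash equilibrium, and that every non-zero equilibrium attains it.

We give a short proof for the same mechanism under the same assumptions. Two inequalities, written at the highest price proposal, show that all proposals agree and that the market clears. A single equivalence then gives both directions of the theorem, without Lagrange multipliers. Individual rationality, budget balance and price efficiency follow in a few lines.

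The payments involve the inverse of marginal utility, so the theorem concerns the message profiles at which they are defined. We show that it can fail if this inverse is extended by zero, and we give an extension for which it holds on the whole message space.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

The operator of an electricity pool must schedule producers whose costs it does not know and who may gain by misreporting them. Rasouli and Teneketzis \cite{RT1} address this problem with a mechanism in which each producer submits one quantity and one price. They establish four features: (F1) individual rationality, (F2) budget balance, (F3) price efficiency, and (F4) implementation of the welfare optimum in Nash equilibrium (NE), apart from one equilibrium with no trade. The same features are announced in the conference paper \cite{RTconf}. Inelastic demand is treated in \cite{RT2}, and networks in \cite{RTnet}.

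The main result is (F4). Its proof in \cite{RT1} first divides into two cases. When all proposed prices are positive, the producers' stationarity conditions are summed. When some price is zero, a contradiction argument is carried around the cycle of producers. A further lemma shows that prices agree. Karush--Kuhn--Tucker (KKT) systems are then set up for the operator and for each producer, and multipliers are translated between them, once in each direction. The proof in \cite{RT2} follows the same plan. Related mechanisms for communication networks are also analyzed by verifying KKT conditions \cite{KT,SA}.

\subsection{Contributions of the paper}

We prove (F1)--(F4) for the mechanism of \cite{RT1}, in the model of Section~\ref{sec:model} and on the profiles where its payments are defined. No result of \cite{RT1} is used. The proof is simpler in two respects.

\begin{enumerate}
\item We examine only a producer with the highest price proposal and its predecessor in the cycle. The former can always lower its price and the latter can always raise its price. The two resulting inequalities give equal prices and market clearing together, and it does not matter whether some other proposals are zero.
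\item At a market-clearing profile, the equilibrium condition and the optimality condition are the same inequality. This one observation replaces both KKT systems and both translations. It also excludes large deviations. The existence proof in \cite{RT1} checks only first-order conditions, although a producer's payoff is not shown there to be concave in its message.
\end{enumerate}

The theorem and the mechanism are due to Rasouli and Teneketzis, and several of our ingredients have precedents. Making agents price takers by letting others set their prices, with quadratic penalties for disagreement, goes back at least to Hurwicz \cite{Hurwicz}; see also Varian \cite{Varian}. Item 2) is the classical equivalence between competitive equilibrium and surplus maximization \cite[Ch.~10]{MWG}. The direct argument that the zero profile is an equilibrium appears in \cite{RT2}.

The closest precedent we know for item 1) is due to Sinha and Anastasopoulos \cite[Lemmas 4.2 and 4.4]{SA}. They equalize prices by letting an agent with an above-average quote lower it, and obtain complementary slackness by a second deviation. In their mechanism a lower quote never increases the penalty on unused capacity. Here a lower quote can increase the imbalance penalty, and the predecessor's inequality is what rules this out.

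\subsection{Organization}

Sections~\ref{sec:model}--\ref{sec:central} give the model, the objective and the centralized problem. Section~\ref{sec:mech} describes the mechanism and states the results, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:opt} and~\ref{app:proofs} contain the entire proof of (F1)--(F4). Appendices~\ref{app:ext} and~\ref{app:ex}, on extensions of the demand function and on examples, are not needed for it.

\section{The Model}
\label{sec:model}

The market has an independent system operator (ISO), producers $I=\{1,\dots,N\}$, and an aggregate consumer. The assumptions are those of \cite{RT1}, regrouped.

(A1) There are $N>3$ producers. Producer $i$ has a publicly known capacity $x_i>0$.

(A2) Producer $i$ has a private cost function $C_i$ on $[0,x_i]$, with $C_i(0)=0$ and with $C_i'>0$, $C_i''>0$ at positive outputs. If it produces $e_i$ and receives $t_i$, its utility is $t_i-C_i(e_i)$, which it seeks to maximize.

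(A3) The consumer has a publicly known utility function $u$ on $[0,\infty)$, with $u(0)=0$ and with $u'>0$, $u''<0$ on $(0,\infty)$.

(A4) The consumer is not strategic. It takes the total output $E=\sum_i e_i$, pays $\sum_i t_i$, and obtains $u(E)-\sum_i t_i$. There are no transmission constraints.

As is implicit in \cite{RT1}, the functions $C_i$ and $u$ are continuous at $0$. Derivatives at endpoints are one-sided. The derivative $C_i'(0)$ is finite because $C_i$ is convex and increasing, whereas $u'(0)$ may be infinite.

\section{Objective and Method of Approach}
\label{sec:obj}

The ISO wishes to maximize the sum of all utilities,
\begin{equation}
W(\mathbf e)=u(E)-\sum_{i\in I}C_i(e_i).
\end{equation}
We describe the maximizer by one inequality. We then show that every non-zero NE clears the market at a common price, and that such a profile is a NE exactly when this inequality holds.

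\section{The Centralized Problem}
\label{sec:central}

An ISO that knew the costs would solve
\begin{equation}
\max\ W(\mathbf e)\quad\text{subject to}\quad 0\le e_i\le x_i,\ i\in I.
\tag{MAX1}
\end{equation}
Since $W$ is continuous and strictly concave on a compact box, there is a unique solution $\mathbf e^*$. Write $E^*$ for its total output. A feasible $\mathbf e$ with $E>0$ equals $\mathbf e^*$ if and only if
\begin{equation}
\label{eq:opt}
\bigl(u'(E)-C_i'(e_i)\bigr)(y-e_i)\le 0
\end{equation}
for all $i\in I$ and $y\in[0,x_i]$. This standard fact is checked in Appendix~\ref{app:opt}.

\section{The Mechanism for Elastic Demand}
\label{sec:mech}

\subsection{Specification of the Mechanism}

\textbf{Message space.} Producer $i$ sends a quantity and a price, $m_i=(e_i,p_i)\in[0,x_i]\times[0,\infty)$. Indices are taken modulo $N$, and $\bar p=\frac1N\sum_i p_i$.

\textbf{Demand function.} By (A3), $u'$ maps $(0,\infty)$ bijectively onto an open interval $J\subseteq(0,\infty)$. Its inverse $D:J\to(0,\infty)$ is differentiable, with
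\begin{equation}
\label{eq:Dprime}
D'(p)=1/u''(D(p))<0.
\end{equation}
Let $z=D(\bar p)-E$ be the excess demand.

\textbf{Outcome function.} Producer $i$ produces $e_i$ and receives
\begin{equation}
\label{eq:tax}
t_i=p_{i+1}e_i-(p_i-p_{i+1})^2-p_{i+1}^2z^2+\phi_i,
\end{equation}
where $\phi_i=(p_{i+1}-p_{i+2})^2$. As in the treatment of zero prices in \cite{RT1}, the term $p_{i+1}^2z^2$ is taken to be $0$ when $p_{i+1}=0$. All payments are therefore defined exactly when $\bar p\in J\cup\{0\}$.

\begin{definition}
\label{def:NE}
A message profile is \emph{admissible} if $\bar p\in J\cup\{0\}$. A \emph{NE} is an admissible profile at which no producer gains by a unilateral change to another admissible profile. The profile with $m_i=(0,0)$ for all $i$ is \emph{trivial}.
\end{definition}

If $J=(0,\infty)$, as for the utility $u(d)=40\sqrt d$ used in \cite{RT1}, every profile is admissible and this is the usual pure-strategy NE. We do not assume $J=(0,\infty)$.

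\subsection{Interpretation of the Mechanism}

Producer $i$ cannot affect $\phi_i$. We may therefore drop this term and take its payoff to be
\begin{equation}
\label{eq:U}
U_i=\bigl[p_{i+1}e_i-C_i(e_i)\bigr]-(p_i-p_{i+1})^2-p_{i+1}^2z^2.
\end{equation}
The bracket is the profit of a price taker. The two squares are penalties, for disagreeing with the next producer and for imbalance. They are never negative, and where they vanish their first derivatives vanish too.

\subsection{Properties of the Mechanism}

Throughout, (A1)--(A4) hold and NE is meant as in Definition~\ref{def:NE}.

\begin{lemma}[Zero prices]
\label{lem:zero}
The trivial profile is a NE, and it is the only NE with $\bar p=0$.
\end{lemma}

\begin{lemma}[Market clearing]
\label{lem:clear}
At a NE with $\bar p>0$,
\begin{equation}
\label{eq:clear}
E>0\quad\text{and}\quad p_1=\dots=p_N=u'(E).
\end{equation}
\end{lemma}

\begin{theorem}[Nash implementation]
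\label{thm:main}
If $\mathbf e^*=\mathbf 0$, the trivial profile is the only NE. Otherwise there is exactly one further NE, namely
\[
m_i^*=(e_i^*,p^*)\quad(i\in I),\qquad p^*=u'(E^*).
\]
\end{theorem}

Thus the optimum is always attained at a NE, every non-trivial NE attains it, and zero production is optimal whenever the trivial NE is the only one. This is (F4).

\begin{theorem}[Features (F1)--(F3)]
\label{thm:features}
\leavevmode
\begin{enumerate}
\item[(i)] At every NE, each producer and the consumer have non-negative utility. The non-trivial NE, when it exists, Pareto dominates the trivial one.
\item[(ii)] At every admissible profile, the net payments of the producers and the consumer sum to zero.
\item[(iii)] At the trivial NE nothing is produced or paid. At the non-trivial NE, $t_i=p^*e_i^*$ for all $i$. The price $p^*$ equals the marginal utility $u'(E^*)$, and it equals the marginal cost $C_i'(e_i^*)$ of every producer with $0<e_i^*<x_i$.
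\end{enumerate}
\end{theorem}

These statements cover Theorems V.1--V.7 of \cite{RT1}.

When $J\ne(0,\infty)$, one may want payments at the inadmissible profiles as well. The formula $D(p)=\arg\max_{d\ge0}\{u(d)-pd\}$, which \cite{RT1} uses to interpret $D$, suggests putting $D(p)=0$ at prices above $J$. With that extension (F1) and (F4) can fail (Example~\ref{ex:bad}), so a convention such as Definition~\ref{def:NE} is needed. The next result shows that admissibility can be dropped with a different extension.

\begin{proposition}[The whole message space]
\label{prop:ext}
Give $D$ arbitrary real values on $[0,\infty)\setminus J$ and allow all profiles and all deviations.
\begin{enumerate}
\item[(i)] The equilibria with $\bar p\in J\cup\{0\}$ are exactly those of Theorem~\ref{thm:main}.
\item[(ii)] If $D(p)=-p$ outside $J$, there are no other equilibria.
\end{enumerate}
\end{proposition}

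In (ii) the negative values serve only to define the penalty. No negative quantity is ever scheduled.

\section{Conclusion and Reflections}
\label{sec:concl}

The implementation theorem rests on two facts. A highest price proposal can persist only if the next producer matches it and the market clears. Once that happens, the penalties have no first-order effect and can only hurt a deviator, so the producers behave as price takers.

The first fact uses $D'\neq0$, and Example~\ref{ex:bad} shows what can happen where demand is flat. Like \cite{RT1}, we have characterized the equilibria without giving a process by which the producers would reach them.

\appendices

\section{The Optimality Condition for MAX1}
\label{app:opt}

Let $\mathbf e$ be feasible with $E>0$. The left side of \eqref{eq:opt} is the directional derivative of $W$ as $e_i$ moves toward $y$, so \eqref{eq:opt} holds at a maximizer. Conversely, if \eqref{eq:opt} holds, concavity gives
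\[
W(\mathbf y)-W(\mathbf e)\le\sum_{i\in I}\bigl(u'(E)-C_i'(e_i)\bigr)(y_i-e_i)\le0
\]
for every feasible $\mathbf y$. \hfill$\square$

\section{Proofs of the Lemmas and Theorems}
\label{app:proofs}

\textbf{Proof of Lemma~\ref{lem:zero}.}
If the other producers propose price $0$, then $U_i=-C_i(e_i)-p_i^2$. Its unique maximizer is $(e_i,p_i)=(0,0)$. \hfill$\square$

\medskip
\textbf{Proof of Lemma~\ref{lem:clear}.}
Put $g=zD'(\bar p)/N$. By \eqref{eq:U},
\[
\frac12\,\frac{\partial U_i}{\partial p_i}=p_{i+1}-p_i-g\,p_{i+1}^2 .
\]
Let $k$ be any producer with the highest price, so that $p_k>0$. Since $J$ is open, producer $k-1$ may slightly raise its price and producer $k$ may slightly lower its price. Neither gains, so
\begin{align}
0\le p_k-p_{k-1}&\le g\,p_k^2,\label{eq:up}\\
0\le p_k-p_{k+1}&\le -g\,p_{k+1}^2.\label{eq:down}
\end{align}
By \eqref{eq:up}, $g\ge0$. Then \eqref{eq:down} forces $p_{k+1}=p_k>0$, and hence $g=0$. The successor of a highest bidder is thus a highest bidder, so all prices are equal. By \eqref{eq:Dprime}, $g=0$ means $z=0$. That is, $E=D(\bar p)>0$ and $\bar p=u'(E)$. \hfill$\square$

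\medskip
\textbf{Proof of Theorem~\ref{thm:main}.}
By the two lemmas, it suffices to show that a profile satisfying \eqref{eq:clear} is a NE if and only if $\mathbf e=\mathbf e^*$, that is, if and only if \eqref{eq:opt} holds. Such a profile is admissible, its common price is $p=u'(E)$, and both penalties vanish at it.

There $\partial U_i/\partial e_i=p-C_i'(e_i)$, so a NE satisfies \eqref{eq:opt}. Conversely, suppose \eqref{eq:opt} holds. Since penalties are non-negative, a deviation by producer $i$ to quantity $y$ and any price yields at most $py-C_i(y)$. By convexity and \eqref{eq:opt},
\begin{align}
py-C_i(y)&\le pe_i-C_i(e_i)+\bigl(p-C_i'(e_i)\bigr)(y-e_i)\nonumber\\
&\le pe_i-C_i(e_i).\label{eq:best}
\end{align}
The last expression is its current payoff. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{thm:features}.}
Part (ii) holds because the consumer's bill is $\sum_i t_i$ by (A4). At the trivial NE all outputs, payments and utilities are zero. At the non-trivial NE the penalties and the $\phi_i$ vanish, so $t_i=p^*e_i^*$. Taking $y=0$ in \eqref{eq:best} gives $t_i-C_i(e_i^*)\ge0$, and strict concavity gives $u(E^*)-u'(E^*)E^*>u(0)=0$. This proves (i). If $0<e_i^*<x_i$, then $y-e_i^*$ takes both signs in \eqref{eq:opt}, so $C_i'(e_i^*)=p^*$. This completes (iii). \hfill$\square$

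\section{Proof of Proposition~\ref{prop:ext}}
\label{app:ext}

(i) An admissible equilibrium of the enlarged game is a NE in the sense of Definition~\ref{def:NE}. Conversely, the bounds on deviations in Lemma~\ref{lem:zero} and Theorem~\ref{thm:main} do not depend on the values of $D$, so they apply to the new deviations too.

(ii) Suppose $\bar p>0$ and $\bar p\notin J$. Then $\zeta:=|z|=\bar p+E>0$. Let a highest bidder $k$ lower its price by a small $\varepsilon>0$.

If $\bar p\ne\sup J$, the new average is still outside $J$, and $|z|$ becomes $\zeta-\varepsilon/N$. If $\bar p=\sup J$, the new average is in $J$ and its demand tends to $0$ as $\varepsilon\to0$, so the new $|z|$ tends to $E<\zeta$. In either case the new $|z|$ is at most $\zeta-\varepsilon/N$ for small $\varepsilon$. Producer $k$ therefore gains at least
\[
2\varepsilon\Bigl(p_k-p_{k+1}+\frac{p_{k+1}^2\zeta}{N}\Bigr)-\varepsilon^2\Bigl(1+\frac{p_{k+1}^2}{N^2}\Bigr).
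\]
The first bracket is positive, because $p_k\ge p_{k+1}\ge0$ and $p_k>0$. So the deviation is profitable for small $\varepsilon$. \hfill$\square$

\section{Examples}
\label{app:ex}

\begin{example}
\label{ex:good}
Let $N=4$, $x_i=1$, $C_i(e)=e^2$ and $u(d)=\ln(1+d)$. Assumptions (A1)--(A3) hold, $J=(0,1)$, and $D(p)=1/p-1$. The profile $e_i=1/4$ satisfies \eqref{eq:opt}, since $u'(1)=1/2=C_i'(1/4)$. By Theorem~\ref{thm:main}, the only non-trivial NE is $m_i^*=(1/4,1/2)$. There each producer has utility $1/16$ and the consumer has utility $\ln2-1/2$.
\end{example}

\begin{example}
\label{ex:bad}
In the same market, extend $D$ by $D(p)=0$ for $p\ge1$, and let every producer send $(1/17,2)$. After a deviation by one producer to $(y,q)$, the average price is at least $3/2$, so demand remains $0$. The deviator's utility is
\[
2y-y^2-(q-2)^2-4\bigl(y+\tfrac3{17}\bigr)^2 .
\]
This concave quadratic is maximized at $(y,q)=(1/17,2)$. The profile is therefore a non-trivial equilibrium of the extended game. Its production is not optimal, and each producer's utility is $-31/289<0$.
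\end{example}

\end{document}
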